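# Exact Mixing in an Unknown Markov Chain with One Die or None

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one roll of a fair $n$-sided die is all the randomness needed to stop an unknown irreducible $n$-state Markov chain exactly in its stationary distribution, in expected time proportional to the cover time. Neither the randomness nor the order of the time can be reduced. For chains other than a deterministic cycle we also give a rule that uses no randomness at all. On each such chain its expected time, from the worst starting state, is optimal up to an absolute constant factor among deterministic rules that are exact for all such chains. We determine the order of this time explicitly; for reversible chains with at least three states it is the cover time. The same problem is solved for a die with any number $d<n$ of faces.

## 1 Introduction

An observer watches an irreducible Markov chain on $\{1,\dots,n\}$, where $n\ge2$ is known and the transition probabilities $p_{ij}$ are not. The observer must call a halt in such a way that the current state has exactly the stationary distribution $\pi$. How long must the observer watch, and how much randomness is needed beyond that of the chain?

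Asmussen, Glynn and Thorisson [2] showed that the task is possible, and Aldous [1] gave an efficient approximate solution. Lovász and Winkler [8] found the first exact rule with a polynomial time bound, $O(n^2h^2)$, where $h$ is the maximum mean hitting time. They also proved that the cover time $C$ is a lower bound. Propp and Wilson [11] then achieved $O(C)$ by coupling from the past.

These rules draw on an unlimited supply of random numbers. Lovász and Winkler observed that, unless the chain is a deterministic cycle, the chain itself can provide them by von Neumann's method [10]. The time taken by the resulting deterministic rule is polynomial in $h$ and in the mean waiting time for one suitably chosen transition. We know of no earlier work that determines the optimal time for deterministic rules, or the least randomness with which $O(C)$ can be attained.

We settle both questions. First, one roll of a fair $n$-sided die suffices for time $O(C)$ on every irreducible chain (Theorem 1). Nothing less will do: on a deterministic cycle the final state is a function of the outside randomness, and it must be uniform on $n$ points.

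Now suppose that the die has $d<n$ faces, so that $d=1$ is the deterministic case, and exclude deterministic cycles. Let $s$ be the reciprocal of the stationary frequency of transitions having probability at most $1/2$. Put

$$
\Psi(t)=t\sum_{i,j}\pi_ip_{ij}\log^+\min\Big(\frac1{p_{ij}},\,t\pi_i\Big),
\qquad
r_d=\min\Big\{t\ge0:\Psi(t)\ge\log\frac nd\Big\}.
$$

Thus $\Psi(t)$ is the entropy of $t$ steps, except that no transition may count for more than the logarithm of the expected number of visits to its initial state. We prove that the optimal expected time, from the worst starting state, is

$$
\Theta(C+s+r_d),
$$

with absolute constants. A single rule attains this on every chain (Theorem 2), and no rule that is exact for all the chains does better on even one of them (Theorem 3). When $r_d/(C+s)\to\infty$, the optimal time is $(1+o(1))r_d$.

In particular, the Propp–Wilson bound $O(C)$ holds with no randomization for all lazy chains and all reversible chains with $n\ge3$. The deterministic rule takes time $O(h\log n)$ unless the transitions of probability greater than $1/2$ form a Hamiltonian cycle.

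The Propp–Wilson algorithm is used as a subroutine. So is a known way of extracting uniform random numbers from a Markov source. It descends from Hoeffding and Simons [7] and Elias [5], and is essentially the variable-to-fixed length scheme of Seroussi and Weinberger [12]; see also Blum [3] and Zhou and Bruck [13]. Such schemes are usually analyzed for a fixed source and a long output. We need only about $\log n$ bits from a source with $n$ states, and here the entropy rate can give the wrong order of magnitude. Our main technical step is an estimate in terms of $\Psi$ that is uniform over all chains (Lemma 4).

## 2 Notation and Preliminaries

Throughout, $X_0,X_1,\dots$ is an irreducible chain on $S=\{1,\dots,n\}$ with matrix $M=(p_{ij})$. *Step* $k$ goes from $X_{k-1}$ to $X_k$. Let $T_j=\min\{t\ge0:X_t=j\}$, and put

$$
h=\max_{i,j}E_iT_j,\qquad C=\max_iE_i\max_jT_j .
$$

Then $1\le h\le C\le h(1+\log n)$, the last inequality being Matthews' bound [9]. Logarithms are natural, and sums over transitions include only those with $p_{ij}>0$. The letter $K$ denotes an absolute constant and $K_\varepsilon$ a constant depending only on $\varepsilon$; both may change from line to line.

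A transition is *major* if $p_{ij}>1/2$ and *minor* if $0<p_{ij}\le1/2$, so that

$$
\frac1s=\sum_{(i,j)\text{ minor}}\pi_ip_{ij}.
$$

The chain is *cyclic* if $M$ is a permutation matrix, or equivalently if $s=\infty$.

A *sampler* watches the chain, possibly using independent outside randomness, and at some point announces a state. It is told $n$ but not $M$. It is *exact* for $M$ if, from every starting state, it terminates almost surely and its announcement has distribution $\pi$. A *stopping rule* is a sampler that announces the current state. Any sampler becomes a stopping rule, at an expected cost of at most $h$ steps, by waiting for the announced state. A *$d$-rule* is a stopping rule whose only outside randomness is one uniform element of $\{1,\dots,d\}$.

We write $\tau(\Gamma)$ for the expected number of steps observed by a sampler $\Gamma$ on the given chain, maximized over starting states. As in [8], only steps of the chain are counted. We use the following result.

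**Theorem (Propp and Wilson [11]).** *There is a sampler $\Gamma_0$ that is exact for every irreducible chain on $S$ and has $\tau(\Gamma_0)\le KC$.*

(Periodicity is no obstacle, since a sampler with coins can simulate $(I+M)/2$, whose cover time is $2C$.)

For a path $\omega=(x_0,\dots,x_t)$ and a stochastic matrix $Q=(q_{ij})$, put $Q(\omega)=\prod_k q_{x_{k-1}x_k}$. The *empirical entropy* of $\omega$ is

$$
H(\omega)=-\log\max_QQ(\omega).
$$

It cannot decrease when the path is extended. Our lower bounds come from the next proposition, whose first part is Proposition 1 of [8].

**Proposition 1** *Suppose that a $d$-rule is exact for every chain with all entries positive, and that for some value of the die it stops at the end of the path $\omega$. Then $\omega$ visits every state. Moreover, if $\gamma$ is any path that begins where $\omega$ ends and visits every state, then*

$$
H(\omega\gamma)\ge\log(n/d).
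$$

**Proof.** Let $\omega$ end at $x$, and let $Q$ be a positive stochastic matrix with stationary distribution $\pi^Q$. Exactness gives $\pi^Q_x\ge Q(\omega)/d$. If $\omega$ missed a state, we could make that state nearly absorbing. This would leave $Q(\omega)$ unchanged and send $\pi^Q_x$ to zero, a contradiction.

For each state $y$, an initial segment of $\gamma$ leads from $x$ to $y$. Stationarity therefore gives $\pi^Q_y\ge\pi^Q_xQ(\gamma)$. Summing over $y$,

$$
1\ge n\,\pi^Q_x\,Q(\gamma)\ge\frac nd\,Q(\omega\gamma).
$$

By continuity, $Q(\omega\gamma)\le d/n$ for every stochastic $Q$. □

We also need two elementary facts about hitting times. For $A\subset S$ let $F(A)=\sum_{i\in A,\,j\notin A}\pi_ip_{ij}$.

**Lemma 1** *If $\emptyset\ne A\ne S$, then $F(A)\ge1/(2h)$. In particular $\pi_i\ge1/(2h)$ for all $i$, and $n\le2h$. If the major transitions do not form a Hamiltonian cycle, then $s\le2h$.*

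**Proof.** A round trip between $x\in A$ and $y\notin A$ has mean length at most $2h$ and includes a step out of $A$. The first claim follows from the law of large numbers, and taking $A=\{i\}$ gives the next two.

Each state has at most one major exit. So if the major transitions do not form a Hamiltonian cycle, their digraph is not strongly connected. Some proper nonempty set $A$ is then left only by minor transitions, and $1/s\ge F(A)$. □

The function $\Psi$ is continuous and $\Psi(t)/t$ is nondecreasing. Hence $\Psi(t+u)\ge\Psi(t)+\Psi(u)$, and $\Psi(ct)\ge c\Psi(t)$ for $c\ge1$. Counting only minor transitions and using Lemma 1, we get

$$
\Psi(t)\ge\frac ts\log2\qquad(t\ge4h).\tag{1}
$$

Thus for a noncyclic chain $r_d$ is finite and $\Psi(r_d)=\log(n/d)$.

**Lemma 2** *Give the transitions weights $0\le w_{ij}\le w^*$. Let $\mu=\sum\pi_ip_{ij}w_{ij}$, and let $A_t$ be the total weight of the first $t$ steps. From any starting state, $|EA_t-t\mu|\le h\mu$ for all $t\ge0$, and*

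$$
E(A_t-t\mu)^2\le2w^*t\mu+8th\mu^2\qquad(t\ge h).
$$

**Proof.** Put $f(i)=\sum_jp_{ij}w_{ij}$ and $G(x)=\sum_i\pi_if(i)E_xT_i$, so that $0\le G\le h\mu$. Since

$$
E_xT_i-\sum_yp_{xy}E_yT_i=1-\frac{\mathbf 1\{x=i\}}{\pi_i},
$$

we have $G-MG=\mu-f$. Therefore $E_xA_t=t\mu+E_xG(X_t)-G(x)$, which proves the first claim.

Let $Y_k$ be the weight of step $k$. Applying the first claim after step $k$, we obtain

$$
EA_t^2\le w^*EA_t+2\mu\sum_{k=1}^t(t-k+h)\,EY_k .
$$

Also $\sum_k(t-k)EY_k=\sum_{u<t}EA_u\le\mu(t^2/2+th)$. It follows that

$$
EA_t^2\le w^*\mu(t+h)+\mu^2(t^2+4th+2h^2).
$$

As $EA_t\ge(t-h)\mu$, we get $E(A_t-t\mu)^2\le w^*\mu(t+h)+\mu^2(6th+2h^2)$. This gives the second claim. □

## 3 Random Paths

The *type* of a path consists of its first state and the number of times it makes each transition. Paths of one type have the same length, the same last state, and the same probability under every chain. Let $W(\omega)$ be the number of paths with the same type as $\omega$. Since $W(\omega)Q(\omega)\le1$ for all $Q$, and since the two parts of a concatenation can be varied separately,

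$$
\log W(\omega)\le H(\omega),\qquad W(\omega\gamma)\ge W(\omega)W(\gamma).\tag{2}
$$

Proposition 1 says that a rule must wait for $H$ to become large, whereas $\log W$ measures the randomness that can actually be extracted. We shall show that both are close to $\Psi$.

For step $k$ of a path $(x_0,\dots,x_t)$, let $l_k$ be the number of steps among the first $k$ that start at $x_{k-1}$. Let $c_k$ be the number of these that end at $x_k$. Call step $k$ *final* if no later step starts at $x_{k-1}$. The following bound comes from the classical last-exit argument for Eulerian trails; compare [13, Lemma 4].

**Lemma 3** $\displaystyle W(\omega)\ge\prod_{k\text{ not final}}\frac{l_k}{c_k}$.

**Proof.** For each state, list its successors in $\omega$ in order. The product counts the distinct ways to rearrange these lists while keeping each last entry in place. Given such a rearrangement, start at $x_0$ and follow the lists until no move is possible. It suffices to show that all entries get used.

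Let $z=x_t$, and count the start as an arrival. The path $\omega$ arrives at each $v\ne z$ once for each entry in the list of $v$, and it arrives at $z$ one extra time. So the new walk can get stuck only at $z$. At that moment, all listed transitions into any state with an exhausted list have been used, and $z$ is such a state.

Consequently, if the list of $v$ is not exhausted, neither is the list of the state named in its last entry. But following last entries leads to $z$, since each leads to a state whose last visit in $\omega$ is later. Hence all lists are exhausted. □

Write $H_t$ and $W_t$ for the values of $H$ and $W$ on $(X_0,\dots,X_t)$.

**Lemma 4** *For every $\varepsilon>0$ there is a $\lambda$, depending only on $\varepsilon$, such that for every noncyclic chain, every starting state and every integer $t\ge\lambda(h+s)$,*

$$
E|H_t-\Psi(t)|+E|\log W_t-\Psi(t)|\le\varepsilon\,\Psi(t).
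$$

**Proof.** In this proof $o(1)$ refers to $\lambda\to\infty$, uniformly in $n$, the chain, the starting state and $t$. Write $\Psi=\Psi(t)$, $a_i=t\pi_i$ and $a=\min_ia_i$. By Lemma 1, $a\ge\lambda/2$, and we assume $\lambda\ge4$. Give the transitions the weights

$$
w_{ij}=\log\min(1/p_{ij},\,a_i).
$$

In the notation of Lemma 2 we then have $t\mu=\Psi$.

*Step 1: every weight is $o(\Psi)$.* Each weight is at most $\log(\pi_{\max}/\pi_{\min})+\log a$, and we bound these two terms separately.

Since $\pi_ip_{ij}\le\pi_j$ and $a_j\ge1$, we have $w_{ij}\ge\log^+(\pi_i/\pi_j)$. So Lemma 1 gives

$$
\frac\Psi t\ge\int_{\log\pi_{\min}}^{\log\pi_{\max}}F(\{i:\log\pi_i>z\})\,dz\ge\frac1{2h}\log\frac{\pi_{\max}}{\pi_{\min}} .
$$

Thus $\log(\pi_{\max}/\pi_{\min})\le2\Psi/\lambda$.

If some minor transition has $p_{ij}\ge a^{-1/2}$, its term alone gives $\Psi\ge\sqrt a\log2$. Otherwise every minor transition has weight at least $\frac12\log a$, and $\Psi\ge\frac t{2s}\log a\ge\frac\lambda2\log a$. In both cases $\log a=o(\Psi)$.

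Lemma 2 now yields

$$
E|A_t-\Psi|=o(\Psi).\tag{3}
$$

*Step 2: an upper bound for $H_t$.* Call a transition *rare* if $p_{ij}<1/a_i$, and let $\beta_i$ be the total probability of the rare transitions from $i$. Among the first $t$ steps, let $N_i$ be the number that start at $i$. Let $R_{ij}$ be the number that go from $i$ to $j$ if this transition is rare, and $0$ otherwise. Put $R_i=\sum_jR_{ij}$, and consider the stochastic matrix

$$
q_{ij}=\frac{p_{ij}+R_{ij}/a_i}{1+R_i/a_i}.
$$

For every transition that has occurred, the numerator is at least $\max(p_{ij},1/a_i)=e^{-w_{ij}}$. Hence

$$
H_t\le A_t+\sum_i\frac{N_iR_i}{a_i}.
$$

The product $N_iR_i$ counts pairs consisting of a step from $i$ and a rare step from $i$. Split the pairs according to whether the rare step comes strictly earlier. By the Markov property and the first part of Lemma 2, each class has expected size at most $(t+h)^2\pi_i^2\beta_i$. So $E(N_iR_i)\le8a_i^2\beta_i$.

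Every rare transition has weight at least $\log a$, and therefore

$$
E\sum_i\frac{N_iR_i}{a_i}\le8\sum_ia_i\beta_i\le\frac{8\Psi}{\log a}.
$$

Together with (3), this gives

$$
E(H_t-\Psi)^+=o(\Psi).\tag{4}
$$

*Step 3: a lower bound for $E\log W_t$.* Put $Z_k=\log(l_k/c_k)\ge0$ and

$$
\eta_i(l)=\sum_jp_{ij}\log\min(1/p_{ij},\,l),
$$

so that $\Psi=\sum_ia_i\eta_i(a_i)$.

Condition on $X_0,\dots,X_{k-1}$, and suppose that $X_{k-1}=i$ and $l_k=l\ge4$. Let $m_j$ be the number of earlier steps from $i$ to $j$, so that $\sum_jm_j=l-1$. Using $\log x\le x-1$,

$$
\begin{aligned}
\eta_i(l)-E(Z_k\mid X_0,\dots,X_{k-1})
&=\sum_jp_{ij}\log\frac{(1+m_j)\min(1/p_{ij},\,l)}{l}\\
&\le\sum_j(1+m_j)\min(1/l,\,p_{ij})-1\\
&\le\sum_j\min(1/l,\,p_{ij})-\frac1l .
\end{aligned}
$$

The term $-1/l$ absorbs the contribution of the major transition, if there is one. For $0<p\le1/2$ and $l\ge4$ we have

$$
\min(1/l,\,p)\le\frac{p\log\min(1/p,\,l)}{\log l}.
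$$

This is an equality for $p\le1/l$, and on $[1/l,1/2]$ it follows from the concavity of $p\log(1/p)$ by checking the endpoints. Thus, whatever the earlier counts may be,

$$
E(Z_k\mid X_0,\dots,X_{k-1})\ge\Big(1-\frac1{\log l}\Big)\eta_i(l).\tag{5}
$$

Fix $0<\delta<1/3$ and let $u=\lfloor(1-\delta)t\rfloor$. Let $k\le u$. Given $X_0,\dots,X_k$, Markov's inequality shows that step $k$ is final in $(X_0,\dots,X_t)$ with probability at most $h/(t-u)=o(1)$. Let $N_i'$ count the steps from $i$ among the first $u$. By Lemma 3 and (5),

$$
E\log W_t\ge(1-o(1))\sum_{k\le u}EZ_k
\ge(1-o(1))\sum_i\sum_{l\ge4}\Pr(N_i'\ge l)\Big(1-\frac1{\log l}\Big)\eta_i(l).
$$

Keep only the terms with $\delta a_i\le l\le(1-2\delta)a_i$. For each $i$ there are $(1-3\delta-o(1))a_i$ of them. Lemmas 1 and 2 give

$$
E(N_i'-u\pi_i)^2\le\frac{12h}{u}(u\pi_i)^2,
$$

so $\Pr(N_i'\ge l)=1-o(1)$ for these terms. Also $\eta_i(l)\ge\eta_i(a_i)\log l/\log a_i=(1-o(1))\eta_i(a_i)$. Hence $E\log W_t\ge(1-3\delta-o(1))\Psi$. As $\delta$ was arbitrary,

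$$
E\log W_t\ge(1-o(1))\Psi.\tag{6}
$$

Finally, let $V$ be either $H_t$ or $\log W_t$. By (2), (4) and (6),

$$
E|V-\Psi|=2E(V-\Psi)^++\Psi-EV=o(\Psi).\qquad\square
$$

We now describe the extraction procedure $\mathcal E_m$, which simulates an $m$-sided die without outside randomness (see [12]). Paths are *marked* recursively in order of length. Within each type, take the paths having no marked proper initial segment, in lexicographic order, and form as many groups of $m$ as possible. Mark the members of each group with $1,\dots,m$. The procedure watches the chain until the observed path is marked, and returns the mark.

**Lemma 5** *Let the chain be noncyclic, let $r\ge0$, and let $2\le m\le2e^{\Psi(r)}$. From any starting state, $\mathcal E_m$ returns a uniform element of $\{1,\dots,m\}$, independent of the state at which it ends. For every $\varepsilon>0$, its expected duration is at most*

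$$
(1+\varepsilon)r+K_\varepsilon(h+s).
$$

*In particular, $\mathcal E_2$ produces a fair bit in expected time at most $K(h+s)$.*

**Proof.** All marks occur equally often within each type. This gives uniformity and independence once we know that the duration $\sigma$ is almost surely finite. Fewer than $m$ paths of any type survive, so

$$
\Pr(\sigma>t)\le E\min(1,m/W_t).
$$

Assume $\varepsilon\le1/2$, and take $t=\lceil(1+\varepsilon)(r+\lambda(h+s))\rceil$ with $\lambda\ge4$. By (1) and the properties of $\Psi$ preceding it,

$$
\frac{\Psi(t)}{1+\varepsilon}\ge\Psi(r)+\lambda\log2 .
$$

If $\lambda$ is large enough in terms of $\varepsilon$, Lemma 4 shows that $\log W_t\ge\Psi(t)/(1+\varepsilon)$ with probability at least $1-\varepsilon/2$. On that event $m/W_t\le2^{1-\lambda}\le\varepsilon/2$. So $E\min(1,m/W_t)\le\varepsilon$ from every starting state.

For $x,y\ge1$ we have $\min(1,m/(xy))\le\min(1,m/x)\min(1,m/y)$. By (2) and the Markov property, $\Pr(\sigma>kt)\le\varepsilon^k$. Thus $E\sigma\le t/(1-\varepsilon)$, which is the asserted bound after a change of $\varepsilon$. For the last statement take $r=0$. □

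## 4 A Stopping Rule with One Die

Generating all the random numbers of a sampler by Lemma 5 could be slow. But a sampler has no influence on the path that it sees. We may therefore average over its random numbers, and make only two kinds of choice: whether to finish, and what to announce. (The description of a sampler by its conditional output probabilities is also used by Crank and Fill [4].)

**Lemma 6** *Let $\Gamma$ be a sampler, let $b\ge n$, and let $0<\varepsilon\le1$. There is a sampler $\widetilde\Gamma$, whose only outside randomness is one roll of a fair $b$-sided die, with the following properties on every noncyclic chain for which $\tau(\Gamma)<\infty$. From each starting state its announcement has the same distribution as that of $\Gamma$, and*

$$
\tau(\widetilde\Gamma)\le(1+\varepsilon)\tau(\Gamma)+K(h+s)/\varepsilon .
$$

**Proof.** At first we allow fair bits as well as the die. Let $\nu_t(y)$ be the probability, given $X_0,\dots,X_t$, that $\Gamma$ has announced $y$ by time $t$. Put $g_t=1-\sum_y\nu_t(y)$. These numbers depend only on the observed path and not on $M$, and $g_t\to0$ almost surely.

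The new sampler stores a pair $(g,\nu)$, initially $(1,0)$. At time $t=0,1,2,\dots$ it does nothing unless $g_t\le g/(1+\varepsilon)$. In that case it makes a *test*:

- With probability $g_t/g$, it replaces $(g,\nu)$ by $(g_t,\nu_t)$ and continues.
- Otherwise it announces a state drawn from the distribution $(\nu_t-\nu)/(g-g_t)$.

Fix the trajectory, which determines the times of the possible tests. By induction, the probability of continuing past time $t$ is the value of $g$ then stored, and this is at most $(1+\varepsilon)g_t$. The probabilities of announcing $y$ at successive tests telescope to $\lim_t\nu_t(y)$. Averaging over trajectories, we see that the announcement has the required distribution and that the expected time is at most $(1+\varepsilon)\tau(\Gamma)$.

Each test leads to continuation with probability at most $1/(1+\varepsilon)$, so the expected number of tests is at most $1+1/\varepsilon$. A test needs at most two fair bits on average, by comparison with the binary expansion of $g_t/g$.

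For the announcement we use the interval method [6]. Cut $[0,1]$ into $n$ intervals of the required lengths, and locate a uniform point by the die roll followed by fair bits. After $k$ bits the point is confined to one of $b2^k$ equal cells, at most $n-1$ of which have a cut in their interior. More than $k$ bits are thus needed with probability less than $2^{-k}$. The expected total number of bits, tests included, is at most $4+2/\varepsilon$.

It remains to obtain the bits from the chain. When a bit is requested while the chain is at $x$, suspend the sampler, run $\mathcal E_2$, wait until the chain is at $x$, and resume. The intervening steps are hidden from the sampler. Conditionally on the die and on the entire past, each bit supplied is fair and each step supplied follows $M$. So the inputs of the sampler have the same joint distribution as before. By Lemma 5, each request costs at most $K(h+s)$ steps in conditional expectation, and the bound follows. □

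This does not yet give time $O(C)$, since $s$ can be arbitrarily large compared with $C$. By Lemma 1, however, that happens only when the chain tends to follow a Hamiltonian cycle. In that case we can usually do without the bits.

Call a block of $n$ consecutive steps a *lap* if it visits every state and ends where it began. Given a sampler $\Gamma$, define a sampler $\Gamma^*$ as follows. Run $\Gamma$ and wait for the announced state. Then watch successive blocks of $n$ steps until one is not a lap. Announce the state reached by a uniformly chosen step of that block.

The rule $\Delta_n$ is the following, with $\Gamma=\Gamma_0$.

1. Watch the first $n$ steps.
2. If they form a lap, let $y$ be the number shown by the die.
3. If they do not, let $y$ be the state announced by $\widetilde{\Gamma^*}$, constructed by Lemma 6 with $b=n$ and $\varepsilon=1$.
4. Wait until the chain is at $y$, and STOP.

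**Theorem 1** *The rule $\Delta_n$ uses one roll of a fair $n$-sided die, is exact for every irreducible chain on $n$ states, and has $\tau(\Delta_n)\le KC$.*

**Remark.** The proof applies to any sampler $\Gamma$ that is exact with finite expected time, and to any $0<\varepsilon\le1$. It gives an exact $n$-rule with expected time at most $(1+\varepsilon)\tau(\Gamma)+Kh/\varepsilon$.

**Proof.** The probability $\theta$ that a block is a lap is the sum, over directed Hamiltonian cycles, of the products of their transition probabilities. It does not depend on the state where the block begins. Let $Z$ be uniform on $\{1,\dots,n\}$ and independent of the chain. Given that the first block is a lap, $X_Z$ is uniform on $S$.

If $\theta=1$, a stationary start shows that $\pi$ is uniform. The rule is then exact and takes at most $n+h\le3h$ steps on average.

Suppose that $\theta<1$, so that the chain is noncyclic. Let $B(x,\cdot)$ be the distribution of $X_Z$ given that $X_0=x$ and that the first block is not a lap. Then

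$$
\frac1n\sum_{k=1}^nM^k(x,y)=\frac\theta n+(1-\theta)B(x,y).
$$

Multiplying by $\pi_x$ and summing over $x$ gives

$$
\pi_y=\frac\theta n+(1-\theta)(\pi B)_y .\tag{7}
$$

Laps return to their starting point, so the announcement of $\Gamma^*$ has distribution $\pi B$ from every starting state. The die is independent of the first $n$ steps. By Lemma 6, the right side of (7) is therefore the probability that the rule stops at $y$.

For the time bound, we claim that

$$
(1-\theta)s\le2h.\tag{8}
$$

This follows from Lemma 1 unless the major transitions form a Hamiltonian cycle. If they do, then $\theta$ is at least the probability of following that cycle, and so

$$
1-\theta\le\sum_{(i,j)\text{ minor}}p_{ij}\le2h\sum_{(i,j)\text{ minor}}\pi_ip_{ij}=\frac{2h}s .
$$

Since $\tau(\Gamma^*)\le\tau(\Gamma)+h+n/(1-\theta)$, the expected time of the rule is at most

$$
n+(1-\theta)\left[(1+\varepsilon)\Big(\tau(\Gamma)+h+\frac n{1-\theta}\Big)+\frac{K(h+s)}\varepsilon\right]+h .
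$$

By (8) and $n\le2h$, this is at most $(1+\varepsilon)\tau(\Gamma)+Kh/\varepsilon$. Now take $\Gamma=\Gamma_0$ and $\varepsilon=1$. □

## 5 Derandomization

For $1\le d<n$ we let the chain supply the missing faces of the die. Put $m=\lceil n/d\rceil$. The rule $\Delta_d$ runs as follows.

1. Run $\mathcal E_m$, and combine its result with the roll of the $d$-sided die to form a uniform element of $\{1,\dots,dm\}$.
2. Using this element as the die roll, run $\widetilde{\Gamma_0}$, constructed by Lemma 6 with $b=dm$ and $\varepsilon=1$.
3. Wait until the chain is at the announced state, and STOP.

The rule $\Delta_1$ is deterministic.

**Theorem 2** *Let $1\le d<n$. The $d$-rule $\Delta_d$ is exact for every noncyclic irreducible chain on $n$ states, and for every $\varepsilon>0$,*

$$
\tau(\Delta_d)\le(1+\varepsilon)r_d+K_\varepsilon(C+s).
$$

**Proof.** We have $2\le m\le2n/d=2e^{\Psi(r_d)}$. By Lemma 5, the first stage takes at most $(1+\varepsilon)r_d+K_\varepsilon(h+s)$ steps on average. Its result is uniform and independent of the state at which the second stage begins, and hence of the rest of the trajectory. Since $dm\ge n$, Lemma 6 shows that the second stage announces a state with distribution $\pi$, in expected time at most $K(C+s)$. The third stage takes at most $h$ steps on average. □

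**Theorem 3** *Let $1\le d<n$, and let $\Delta$ be any $d$-rule that is exact for all noncyclic irreducible chains on $n$ states. Then on each such chain, and for every $0<\varepsilon<1$,*

$$
\tau(\Delta)\ge\max\Big\{C,\ \frac s4,\ (1-\varepsilon)r_d-K_\varepsilon(C+s)\Big\}.
$$

*Consequently $\tau(\Delta)\ge(C+s+r_d)/K$, and $\tau(\Delta_d)\le K\tau(\Delta)$.*

**Proof.** The first part of Proposition 1 gives $\tau(\Delta)\ge C$.

Let $T$ be the stopping time of $\Delta$. Let $T^*$ be the first time at which $X_T,\dots,X_{T^*}$ include every state, and put $L=\log(n/d)>0$. By the Markov property and the second part of Proposition 1, for any initial distribution,

$$
ET^*\le\tau(\Delta)+C,\qquad H_{T^*}\ge L\quad\text{almost surely}.\tag{9}
$$

A path consisting of major transitions has probability $1$ under some matrix of zeros and ones, so its empirical entropy is zero. Hence a minor transition has occurred by time $T^*$. For a stationary start this gives $\Pr(T^*\le t)\le t/s$, and therefore

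$$
2\tau(\Delta)\ge\tau(\Delta)+C\ge ET^*\ge\sum_{t\ge0}(1-t/s)^+\ge s/2 .
$$

For the third bound, take $\lambda$ from Lemma 4 with $\varepsilon^2$ in place of $\varepsilon$, and put $t=\lfloor(1-\varepsilon)r_d\rfloor$. If $t<\lambda(h+s)$, the bound is trivial for $K_\varepsilon\ge\lambda+1$. Otherwise, since $\Psi(t)\le(1-\varepsilon)\Psi(r_d)=(1-\varepsilon)L$,

$$
\Pr(T^*\le t)\le\Pr(H_t\ge L)\le\Pr\big(H_t-\Psi(t)\ge\varepsilon\Psi(t)\big)\le\varepsilon .
$$

So $ET^*\ge(1-\varepsilon)(t+1)\ge(1-\varepsilon)^2r_d$. The third bound now follows from (9) after a change of $\varepsilon$.

Finally, take $\varepsilon=1/2$ and use $C+s\le5\tau(\Delta)$ to get $r_d\le K\tau(\Delta)$. With Theorem 2 this proves the last two assertions. □

For many chains the terms $s$ and $r_1$ make no difference.

**Corollary 1** *On every noncyclic irreducible chain, the deterministic rule $\Delta_1$ has expected time $O(C+s\log n)$. This is $O(h\log n)$ if the major transitions do not form a Hamiltonian cycle. It is $O(C)$ if the chain is lazy, meaning that $p_{ii}\ge1/2$ for all $i$, or if it is reversible and $n\ge3$.*

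**Proof.** By (1), $r_1\le\max(4h,\,s\log_2n)$, which gives the first claim. The second follows from Lemma 1 and Matthews' bound. For the last it suffices to prove that $s\le8h/n$.

In a lazy chain every transition between distinct states is minor. Hence $1/s\ge\sum_iF(\{i\})\ge n/(2h)$.

In a reversible chain, pair distinct states $i$ and $j$ if both $(i,j)$ and $(j,i)$ are major. The pairs and the remaining singletons partition $S$ into at least $n/2$ parts, each of them proper because $n\ge3$. Between states in different parts the stationary flows in the two directions are equal, and if they are positive then at least one direction is minor. Summing over the parts $A$ gives $2/s\ge\sum_AF(A)\ge n/(4h)$. □

As an example, let the chain move around an $n$-cycle, except that at one state it stays put with probability $p\le1/2$. Here $C=O(n)$. For $p=2^{-n}$, a chain considered in [8], we have $s\ge2^n$. Every exact rule with a die of fewer than $n$ faces then needs exponential time, while $\Delta_n$ needs only $O(n)$ steps.

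For $p=1/2$ we have $s=(n+1)/2$, and $r_d=\frac{n+1}2\log_2(n/d)$ whenever $n/d\ge4$. As $n/d\to\infty$, the optimal time is therefore

$$
\big(\tfrac12+o(1)\big)\,n\log_2(n/d).
$$

A second example shows the role of the cap $t\pi_i$ in the definition of $\Psi$. Let each state $i>1$ move to $i-1$. Let state $1$ move to $n$ with probability $1/2$, and otherwise to a uniform element of $\{1,\dots,n-1\}$. Then $C=O(n)$ and $s=1/\pi_1=3n/4$. The entropy rate is of order $(\log n)/n$, so $O(n)$ steps carry Shannon entropy $\log n$. But with $a=t\pi_1$ we have $\Psi(t)=\frac a2\log(2a)$ for $2\le a\le2(n-1)$. The optimal time for a deterministic rule is therefore

$$
\Big(\frac32+o(1)\Big)\frac{n\log n}{\log\log n}.
$$

**Remark.** Our rules use the names of the states. To obtain rules that depend only on the pattern of repetitions, first wait until all $n$ states have appeared, and name them in order of appearance. This adds at most $C$ to the expected time. We have not tried to optimize the absolute constants. Nor do we claim that the averaging in Lemma 6 can be carried out with polynomial computation, as the calculations in [8] can.
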